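# A Characterization of the Relative (α, β)-Entropies: Additive Divergences on Finite Alphabets without Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Additive divergences that satisfy the data processing inequality are known to be mixtures of Rényi divergences. Several additive divergences used in robust statistics, notably most relative $(\alpha,\beta)$-entropies, fall outside this class. In this paper we replace data processing by a weaker requirement: the divergence should not increase when two wrongly ordered model probabilities are exchanged. We consider finite-valued divergences between strictly positive distributions on finite alphabets. We prove that such a divergence is additive and has this sorting property if and only if it is a positive mixture of normalized relative $(\alpha,\beta)$-entropies, with $(\alpha,\beta)\in\mathbb R^2$, and of their explicit limits at infinite parameter values. No functional form, continuity or measurability is assumed. Under a smoothness condition at the fair coin, the limits disappear and the mixing measure is unique. The proof rests on a large-sample theorem, which also gives the family an operational meaning. If two models are rearrangements of each other, and one has strictly smaller relative $(\alpha,\beta)$-entropies from the source at all finite and limiting parameter values, then it guesses every sufficiently long block at least as well as the other, for every number of guesses. Finally, we identify the parts of the parameter plane selected by invariance under splitting of outcomes, by insensitivity to rare outcomes, and by boundedness at empty cells.

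**Keywords:** relative $(\alpha,\beta)$-entropy; logarithmic super divergence; additivity; axiomatic characterization; concordance order; guessing; robustness

## 1. Introduction

Information theory and statistics both need to measure the discrepancy between two probability distributions. The Kullback–Leibler divergence (KLD) [1] is the classical choice, and the Rényi divergences [2]

$$\mathcal D_\beta(p,q)=\frac1{\beta-1}\log\sum_i p_i^\beta q_i^{1-\beta}$$

are its best known extension. All of them add up over independent experiments. The axioms that lead to these measures have a long history [3]. Mu, Pomatto, Strack and Tamuz [4] proved that an additive divergence which obeys the data processing inequality (DPI), and is finite for bounded likelihood ratios, is a mixture of Rényi divergences in the two directions.

Robust inference has led to additive divergences which violate the DPI. One example is the logarithmic density power divergence, or $\gamma$-divergence [5,6], which also arises in mismatched guessing as the relative $\alpha$-entropy [7,8]. It belongs to a two-parameter family that appears in [9] and was developed for inference as the logarithmic super divergence [10]. Ghosh and Basu [11] formulated this family as the relative $(\alpha,\beta)$-entropy

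$$\mathcal{RE}_{\alpha,\beta}(p,q)=\frac{1}{\alpha-\beta}\log\sum_i p_i^\alpha-\frac{\alpha}{\beta(\alpha-\beta)}\log\sum_i p_i^\beta q_i^{\alpha-\beta}+\frac1\beta\log\sum_i q_i^\alpha, \tag{1}$$

with $\alpha>0$ and $\beta\in\mathbb R$, and studied its geometry. They raised two further questions. The first is whether there is a reason to stop at two parameters instead of going on to three or four; their answer appealed to parsimony and numerical experience. The second is whether the family has an information theoretic meaning related to guessing.

We address both questions through one elementary property. Suppose that outcome $i$ is more likely than outcome $j$ under the source $p$, and that the model $q$ ranks them the other way. Exchanging $q_i$ and $q_j$ corrects this mistake, so it should not increase the divergence. We call this the *sorting property*. It follows from the DPI, and it also holds for (1) and for all separable Bregman divergences.

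Throughout, alphabets are finite, distributions are strictly positive and divergences are finite-valued. Our contributions are as follows.

1. The additive divergences with the sorting property are exactly the positive mixtures of the normalized measures $\mathcal R_{\alpha,\beta}=\mathcal{RE}_{\alpha,\beta}/\alpha$, continued to all $(\alpha,\beta)\in\mathbb R^2$, and of their rescaled limits at infinity (Theorem 3(i)). No regularity is assumed.

2. Under a smoothness condition at the fair coin, every such divergence has a unique representation $D=\int_{\mathbb R^2}\mathcal R_{\alpha,\beta}\,dm$ (Theorem 3(ii)). The relative $(\alpha,\beta)$-entropies are then exactly the indecomposable members of the class. Within this class, additional parameters can only describe a way of averaging the two existing ones.

3. For two models that are rearrangements of each other, strict inequality of all these measures, limits included, implies that one model can be sorted into the other on all sufficiently long blocks. The weak inequalities are necessary (Theorem 2). This gives an interpretation in terms of guessing.

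4. We determine which mixtures are invariant under splitting of outcomes and, in the smooth case, which ignore rare outcomes and which remain bounded at empty cells (Section 5). The first of these results contains the finite-alphabet form of the theorem of [4].

The closest earlier result is that of [4], which treats general Polish spaces. Its multivariate extensions [12,13] also assume the DPI. The characterizations in [14–16] start from a prescribed form, namely a composite score, a transformed alpha-beta divergence and an $f$-divergence, respectively. Ghosh [17] connected (1) with bounds on escort moments of the number of guesses; our interpretation compares entire guessing distributions.

We borrow from [4,18] the strategy of passing from a large-sample order to an integral representation. Large-sample stochastic dominance was established by Aubrun and Nechita [19] on the line and by Fritz [20] in higher dimensions. Here we need a different order, in which the two laws have equal marginals, so that the strict inequalities required in [19,20] fail. A second difficulty is that sorting never changes the multiset of model probabilities. It therefore leaves an arbitrary additive entropy undetermined, and this entropy has to be recovered from non-negativity alone.

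## 2. The Relative (α, β)-Entropy over an Extended Parameter Space

### 2.1. Definitions and Axioms

A *pair* $(p,q)$ consists of two strictly positive probability vectors on the same finite alphabet. We write $x=\log p$, $y=\log q$, $\ell=x-y$ and $\operatorname{osc}\ell=\max\ell-\min\ell$. The uniform distribution is denoted by $u$, and
$$v_\varepsilon=\frac{(e^{\varepsilon},e^{-\varepsilon})}{2\cosh\varepsilon}$$
is a biased coin.

**Definition 1** (Divergence and axioms). *A divergence $D$ assigns a number in $[0,\infty)$ to every pair, satisfies $D(p,p)=0$, and is invariant under relabeling of the alphabet. We consider the following properties.*

- **(A1)** *Additivity: $D(p\otimes\tilde p,q\otimes\tilde q)=D(p,q)+D(\tilde p,\tilde q)$.*
- **(A2)** *Sorting: if $p_i>p_j$ and $q_i<q_j$, and $q'$ is obtained from $q$ by exchanging $q_i$ and $q_j$, then $D(p,q')\le D(p,q)$. We call this operation a sorting exchange.*
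- **(A3)** *Smoothness at the fair coin: $D(v_\varepsilon,v_{-\varepsilon})=o(\varepsilon)$ as $\varepsilon\downarrow0$.*

**Remark 1.** The DPI for stochastic matrices implies (A2). Indeed, $(p_i,q_j)$ and $(p_j,q_i)$ lie in the cone spanned by the independent vectors $(p_i,q_i)$ and $(p_j,q_j)$, and the two pairs of vectors have the same sum. The coefficients therefore form a stochastic matrix. A separable Bregman divergence with generator $\phi$ satisfies (A2) because it depends on the arrangement of $q$ only through $-\sum_ip_i\phi'(q_i)$.

For $z=(\alpha,\beta)\in\mathbb R^2$ we put
$$s=\beta,\qquad t=\alpha-\beta,\qquad d(z)=\max\{|\alpha|,|s|,|t|\},\qquad k(b)=\log\sum_ip_i^bq_i^{\alpha-b}.$$
Square brackets denote divided differences, with derivatives at repeated nodes.

**Definition 2** (Normalized relative $(\alpha,\beta)$-entropy). *For $z\in\mathbb R^2$, let $\mathcal R_z(p,q)=k[0,\beta,\alpha]$. When $\alpha st\ne0$, this is*
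$$\mathcal R_z(p,q)=\frac{k(\alpha)}{\alpha t}-\frac{k(\beta)}{st}+\frac{k(0)}{\alpha s}. \tag{2}$$

Thus $\mathcal R_{\alpha,\beta}=\mathcal{RE}_{\alpha,\beta}/\alpha$ for $\alpha>0$, and $\mathcal R_{0,\beta}$ is the limiting family $\mathcal{RE}^*_\beta$ of [11]. Multiplying $p$ or $q$ by a constant adds an affine function to $k$, so it does not change $\mathcal R_z$. We also need the three slopes
$$g_1=k[0,\beta],\qquad g_2=k[\beta,\alpha],\qquad g_3=k[0,\alpha].$$

**Proposition 1.** *Each $\mathcal R_z$ is a divergence satisfying (A1) and (A2). It is continuous in $z$ and positive when $p\ne q$. Moreover,*
$$\mathcal R_z\le\tfrac18(\operatorname{osc}\ell)^2,\qquad d(z)\,\mathcal R_z=\max_jg_j-\min_jg_j\le\operatorname{osc}\ell. \tag{3}$$

**Proof.** The derivatives $k'(b)$ and $k''(b)$ are the mean and variance of $\ell$ under weights proportional to $e^{\alpha y_i+b\ell_i}$. A second divided difference is one half of an average of $k''$. This gives continuity, positivity and the first bound. Each $g_j$ is an average of $k'$, so it lies between $\min\ell$ and $\max\ell$. The rest of (3) follows from
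$$g_2-g_1=\alpha\mathcal R_z,\qquad g_3-g_1=t\mathcal R_z,\qquad g_2-g_3=s\mathcal R_z .$$

Additivity holds because $k$ is additive. A sorting exchange leaves $k(0)$ and $k(\alpha)$ fixed. It adds $(p_i^s-p_j^s)(q_j^t-q_i^t)$ to $e^{k(\beta)}$, and this quantity has the sign of $st$. Hence (A2) follows from (2) and continuity in $z$. □

### 2.2. Limits at Infinite Parameter Values

Put $\rho_z=(1+d(z))\mathcal R_z$. Let $\mathbb T$ be the closure of $\mathbb R^2$ under the embedding
$$z\mapsto\Big(\alpha,\ \beta,\ \alpha-\beta,\ \frac{z}{1+d(z)}\Big)\in[-\infty,\infty]^3\times\mathbb R^2 .$$
This is a compact metrizable space. A point of $\partial\mathbb T=\mathbb T\setminus\mathbb R^2$ has extended values of $\alpha$, $\beta$ and $\alpha-\beta$, together with a direction $(\alpha_0,\beta_0)$ satisfying $d(\alpha_0,\beta_0)=1$. Let $\mathbb E_\pm$ be the set of boundary points with direction $(0,\pm1)$. Each of these two edges is a copy of $[-\infty,\infty]$, parametrized by $\alpha$.

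For a real vector $f$ and a non-empty set $S$ of outcomes, define
$$M_r(f\mid S)=\frac1r\log\Big(\frac1{|S|}\sum_{i\in S}e^{rf_i}\Big).$$
This extends continuously to $r\in[-\infty,\infty]$, giving the minimum, mean and maximum at $r=-\infty,0,\infty$. We omit $S$ when it is the whole alphabet.

**Proposition 2.** *For every pair, $z\mapsto\rho_z(p,q)$ extends continuously to $\mathbb T$. At a boundary point, put $h(b)=\max_i\{bx_i+(\alpha_0-b)y_i\}$. Then $\rho_z=\max_jg_j-\min_jg_j$, where $g_3=M_\alpha(x)-M_\alpha(y)$ and*
$$g_1=\begin{cases}h[0,\beta_0],&\beta_0\ne0,\\ M_\beta(\ell\mid\arg\max\alpha_0y),&\beta_0=0,\end{cases}\qquad g_2=\begin{cases}h[\beta_0,\alpha_0],&\beta_0\ne\alpha_0,\\ M_{\beta-\alpha}(\ell\mid\arg\max\alpha_0x),&\beta_0=\alpha_0.\end{cases}$$
*Every $\rho_z$, $z\in\mathbb T$, is a divergence satisfying (A1), (A2) and*
$$\rho_z\le\operatorname{osc}\ell+\tfrac18(\operatorname{osc}\ell)^2. \tag{4}$$
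*Further, the following statements hold.*

1. *On the two edges,*
$$\rho_z=\max\ell-M_\alpha(x)+M_\alpha(y)\ \text{ on }\mathbb E_+,\qquad \rho_z=M_\alpha(x)-M_\alpha(y)-\min\ell\ \text{ on }\mathbb E_-. \tag{5}$$
2. *Let $z\in\partial\mathbb T\setminus(\mathbb E_+\cup\mathbb E_-)$. If all outcomes attaining any of the maxima $h(0)$, $h(\beta_0)$, $h(\alpha_0)$ share one value of $(p_i,q_i)$, then $\rho_z(p,q)=0$.*
3. *For $\varepsilon>0$ and $z\in\partial\mathbb T$, we have $\rho_z(v_\varepsilon,v_{-\varepsilon})\ge2\varepsilon$.*

**Proof.** Let finite parameter values converge to a boundary point. Then $\mathcal R_z\to0$ by (3), so it suffices to find the limits of the slopes. The formula for $g_3$ is already an identity at finite $z$. If $\beta_0\ne0$, dividing $k(\beta)-k(0)$ and $\beta$ by $d(z)$ gives $g_1\to h[0,\beta_0]$.

If $\beta_0=0$, then $|\alpha|\to\infty$ and $\beta/\alpha\to0$. Put $S=\arg\max\alpha_0y$. Uniformly in $|b|\le|\beta|$, the normalized weights $e^{\alpha y_i+b\ell_i}$ give vanishing mass to the complement of $S$. Since $g_1=\int_0^1k'(\tau\beta)\,d\tau$, we get $g_1-M_\beta(\ell\mid S)\to0$. The argument for $g_2$ is the same, with $x$ in place of $y$.

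The limits depend only on the boundary point, so the extension is continuous. Properties (A1), (A2) and (4) pass to the limit.

On $\mathbb E_+$ we have $g_1=g_2=\max\ell$, and on $\mathbb E_-$ we have $g_1=g_2=\min\ell$. This gives (5). In statement 2 we have $\alpha_0\neq0$, and all three slopes equal the common value of $\ell_i$ at the maximizers. Finally,
$$\mathcal R_z(v_\varepsilon,v_{-\varepsilon})=\frac{\log\cosh\varepsilon(s+t)-\log\cosh\varepsilon(s-t)}{st}. \tag{6}$$
This expression is symmetric in $s,t$ and even in each. For $s\ge t\ge0$, it is $2\varepsilon/s$ times the average of $\tanh(\varepsilon r)$ over $r\in[s-t,s+t]$. That average tends to $1$ as $s\to\infty$, uniformly in $t\in[0,s]$. Since $d(z)\ge\max\{|s|,|t|\}$, statement 3 follows. □

In particular,
$$e_*(z):=\rho_z(v_1,v_{-1})$$
is a strictly positive continuous function on $\mathbb T$.

## 3. Sorting in Large Samples

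### 3.1. The Sorting Order

**Definition 3.** *Let $q'$ be a rearrangement of $q$. We write $q'\succeq_pq$ if $q'$ can be reached from $q$ by finitely many sorting exchanges and exchanges between outcomes of equal $p$-probability.*

Under (A2), $q'\succeq_pq$ implies $D(p,q')\le D(p,q)$. The next lemma is the integer form of a classical fact about the concordance order [21]; without ties it is the usual criterion for the Bruhat order. We include a proof that covers ties.

**Lemma 1.** *Let $q'$ be a rearrangement of $q$. Then $q'\succeq_pq$ if and only if*
$$\#\{i:p_i>a,\ q'_i>b\}\ \ge\ \#\{i:p_i>a,\ q_i>b\}\qquad\text{for all }a,b. \tag{7}$$

**Proof.** Necessity is clear. For sufficiency, let $c$ and $c'$ be the $I\times J$ tables counting the outcomes by the increasing distinct values of $p$ and of $q$, respectively $q'$. Put
$$F(i,j)=\sum_{a\le i,\ b\le j}(c'-c)(a,b).$$
The tables have the same margins. Hence (7) says that $F\ge0$, and $F$ vanishes when $i\in\{0,I\}$ or $j\in\{0,J\}$. If $F\equiv0$, exchanges within ties of $p$ suffice.

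Otherwise, let $(i,j)$ be lexicographically first with $F(i,j)>0$, and let $j'>j$ be first with $F(i,j')=0$. Then $(c'-c)(i,j')=-F(i,j'-1)<0$, so $c(i,j')>0$.

Suppose that $a\ge i$ and that $c$ vanishes on $(i,a]\times[j,j')$. For $b\in[j,j')$ we then have
$$F(a,b)\ge F(a,j-1)+F(i,b)-F(i,j-1)\ge1 .$$
This is impossible for $a=I$. So there is a first $i'>i$ such that $c(i',j'')>0$ for some $j''\in[j,j')$, and $F\ge1$ on $[i,i')\times[j'',j')$.

A sorting exchange between the cells $(i,j')$ and $(i',j'')$ lowers $F$ by one on exactly this rectangle. Induction on $\sum F$ completes the proof. □

### 3.2. A Comparison Theorem for Planar Random Walks

For a finitely supported law $C$ of $(X,Y)\in\mathbb R^2$, let $K_C(s,t)=\log E_Ce^{sX+tY}$. Let $S_N$ denote a sum of $N$ independent copies. Inequalities between vectors are coordinatewise.

**Theorem 1.** *Let $A$ and $B$ be finitely supported laws on $\mathbb R^2$ with the same marginals. Suppose that, for some $\delta>0$,*
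$$\frac{K_A(s,t)-K_B(s,t)}{st}\ge\frac{\delta}{1+|s|+|t|}\qquad\text{whenever }st\ne0. \tag{8}$$
*Then, for all sufficiently large $N$, we have $P_A(S_N>\xi)\ge P_B(S_N>\xi)$ for every $\xi\in\mathbb R^2$.*

**Proof.** The marginals are non-degenerate, since otherwise $A=B$. After changing $\delta$, we may assume that they have mean zero and variance one. Let $[x_-,x_+]$ and $[y_-,y_+]$ be the convex hulls of their supports; in this proof $x$ and $y$ are scalars. Letting $(s,t)\to0$ in (8) shows that the correlations satisfy $r_A>r_B$.

Put $F_N(\xi)=P_A(S_N>\xi)-P_B(S_N>\xi)$, and suppose that $F_N(\xi_N)<0$ for infinitely many $N$. Since $F_N$ is a right-continuous step function, we may choose $\xi_N$ so that neither of its coordinates is a possible value of the corresponding coordinate of $S_N$. Equality of the marginals forces
$$\xi_N/N\in(x_-,x_+)\times(y_-,y_+).$$

We will use two symmetries. We may interchange the coordinates. We may also *reflect*, that is, reverse the sign of one coordinate and interchange $A$ and $B$. Both operations preserve (8). Both preserve the value $F_N(\xi_N)$, the second one because the marginals agree. After passing to a subsequence, one of three cases holds.

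*Case 1: $\xi_N/\sqrt N\to\xi\in\mathbb R^2$.* Let $\Phi_r(\xi)$ be the probability that a standard bivariate normal vector with correlation $r$ exceeds $\xi$. The central limit theorem gives $F_N(\xi_N)\to\Phi_{r_A}(\xi)-\Phi_{r_B}(\xi)$. The function $r\mapsto\Phi_r(\xi)$ is continuous on $[-1,1]$. By Plackett's identity [22], its derivative on $(-1,1)$ is the normal density at $\xi$. The limit is therefore positive, which is a contradiction.

*Case 2: $|\xi_N|/\sqrt N\to\infty$, $|\xi_N|/N\to0$ and $\xi_N/|\xi_N|\to(x,y)$.* By the symmetries, assume $x\ge|y|$, so that $x>0$. Either $y>r_Bx$ or $y<r_Ax$. Reflecting the second coordinate if necessary, assume $y>r_Bx$. For $C=A,B$, put
$$Q_C(s,t)=\tfrac12(s^2+2r_Cst+t^2),\qquad J_C=\sup_{s,t\ge0}\{sx+ty-Q_C(s,t)\}.$$
We have $(N/|\xi_N|)^2K_C(w|\xi_N|/N)\to Q_C(w)$ for every $w\in\mathbb R^2$. Chernoff's bound gives
$$\limsup\frac N{|\xi_N|^2}\log P_B(S_N>\xi_N)\le-J_B .$$

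Since $r_A>-1$, the supremum $J_A$ is attained at some $w^*=(s^*,t^*)$. The optimality conditions give $\nabla Q_A(w^*)\ge(x,y)$ and $J_A=Q_A(w^*)$. For $\varepsilon>0$, the point $\nabla Q_A(w^*+(\varepsilon,\varepsilon))$ strictly exceeds $(x,y)$. The convex conjugate of $Q_A$ at that point equals $Q_A(w^*+(\varepsilon,\varepsilon))$.

The function $Q_A$ is finite and differentiable everywhere. So the Gärtner–Ellis theorem [23, Theorem 2.3.6] applies to $S_N/|\xi_N|$ at speed $|\xi_N|^2/N$. Apply its lower bound to a small ball around that point and let $\varepsilon\downarrow0$. This gives
$$\liminf\frac N{|\xi_N|^2}\log P_A(S_N>\xi_N)\ge-J_A .$$

If $s^*t^*>0$, then $J_B\ge J_A+(r_A-r_B)s^*t^*>J_A$. Otherwise $J_A\le x^2/2$, whereas taking $s=x$ and small $t>0$ gives
$$J_B\ge\tfrac12x^2+t(y-r_Bx)-\tfrac12t^2>\tfrac12x^2 .$$
In both situations $J_A<J_B$. Hence $F_N(\xi_N)>0$ eventually, again a contradiction.

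*Case 3: $\xi_N/N\to\xi=(x,y)\ne0$.* Let $I_1,I_2$ be the Cramér rate functions of the marginals; they are finite on $[x_-,x_+]$ and $[y_-,y_+]$. By the symmetries, assume $I_1(x)\ge I_2(y)$ and $x>0$.

Let $C_s$ be the law $C$ tilted by $e^{sX}$, and let $C_\infty$ be $C$ conditioned on $X=x_+$. Choose $\sigma\in(0,\infty]$ so that $X$ has mean $x$ under $A_\sigma$ and $B_\sigma$. Letting $t\to0$ in (8) gives
$$E_{A_s}Y-E_{B_s}Y\ge\frac{\delta s}{1+s}\qquad(s>0).$$
Thus $E_{A_\sigma}Y>E_{B_\sigma}Y$, also when $\sigma=\infty$. Reflecting the second coordinate if necessary, assume $y>E_{B_\sigma}Y$. Now put
$$J_C=\sup_{s,t\ge0}\{sx+ty-K_C(s,t)\}.$$
Chernoff's bound gives $\limsup N^{-1}\log P_B(S_N>\xi_N)\le-J_B$. This probability is positive because $F_N(\xi_N)<0$, so it is at least the $N$-th power of the smallest atom of $B$. Hence $J_B<\infty$, and (8) gives $J_A\le J_B$.

We claim that $J_A<J_B$. Letting $s\to\sigma$ and taking small $t>0$ yields
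$$J_B\ge I_1(x)+ty-\log E_{B_\sigma}e^{tY}>I_1(x). \tag{9}$$
Take a maximizing sequence for $J_A$. If both its coordinates stay above some $c>0$, then (8) gives $J_B\ge J_A+\delta c^2/(1+2c)$. Otherwise one coordinate tends to zero along a subsequence. As $K_A$ is Lipschitz, we then have $J_A\le\max\{I_1(x),I_2(y)\}=I_1(x)$. The claim follows from (9).

It remains to bound $P_A(S_N>\xi_N)$ from below, allowing for $\xi$ on the boundary of the support. Let $h_C(w)$ be the maximum of $w\cdot(X,Y)$ over the support of $C$. Finiteness of $J_B$ gives $w\cdot\xi\le h_B(w)$ for $w\ge0$. Rescaling $(s,t)$ to infinity in (8) therefore gives
$$h_A(s,t)\ge sx+ty+\frac{\delta st}{s+t}\qquad(s,t>0). \tag{10}$$

We next find a law $\nu_1$ on the support of $A$ such that each coordinate of its mean either exceeds that of $\xi$ or equals the upper endpoint of its range. If $x<x_+$ and $y<y_+$, then $h_A(w)>w\cdot\xi$ for every non-zero $w\ge0$. The minimax theorem then supplies $\nu_1$ with mean greater than $\xi$. If $x=x_+$, put $t=1$ and let $s\to\infty$ in (10). This shows that $A$ has an atom $(x_+,y')$ with $y'\ge y+\delta$, and we let $\nu_1$ be the point mass there. The case $y=y_+$ is symmetric.

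By the minimax theorem and the Gibbs variational formula,
$$J_A=\min\{\mathrm{KL}(\nu,A):E_\nu(X,Y)\ge\xi\}.$$
Mix a minimizer with a small amount of $\nu_1$ to obtain a law $\nu$ with $\mathrm{KL}(\nu,A)<J_B$. In each coordinate, either the mean of $\nu$ exceeds that of $\xi$, or $\nu$ is concentrated at the upper endpoint.

Choose empirical distributions $\nu^{(N)}\to\nu$ of samples of size $N$, supported within the support of $\nu$. Since $\xi_N/N<(x_+,y_+)$ and $\xi_N/N\to\xi$, such samples have sum greater than $\xi_N$ for large $N$. The standard bound for the probability of a type gives
$$P_A(S_N>\xi_N)\ge(N+1)^{-|\operatorname{supp}A|}\exp\{-N\,\mathrm{KL}(\nu^{(N)},A)\}.$$
This eventually exceeds $P_B(S_N>\xi_N)$, which is the final contradiction. □

### 3.3. An Operational Meaning of the Relative (α, β)-Entropies

**Theorem 2** (Large-sample sorting). *Let $(p,q)$ be a pair and let $q'$ be a rearrangement of $q$.*

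(i) *If $\rho_z(p,q')<\rho_z(p,q)$ for every $z\in\mathbb T$, then $(q')^{\otimes N}\succeq_{p^{\otimes N}}q^{\otimes N}$ for all sufficiently large $N$. Conversely, this relation for one $N$ implies $\rho_z(p,q')\le\rho_z(p,q)$ on $\mathbb T$.*

(ii) *We have $\mathcal R_z(p,q')\le\mathcal R_z(p,q)$ for every $z\in\mathbb R^2$ if and only if, for every $j\ge1$, there is an $N\geq1$ such that*
$$\big((q')^{\otimes j}\otimes v_1\big)^{\otimes N}\ \succeq\ \big(q^{\otimes j}\otimes v_{-1}\big)^{\otimes N}\quad\text{relative to }\big(p^{\otimes j}\otimes v_1\big)^{\otimes N}. \tag{11}$$

**Proof.** Let $A$ and $B$ be the laws of $(\log p_i,\log q_i')$ and $(\log p_i,\log q_i)$ for a uniformly chosen outcome $i$. They have the same marginals, and (2) gives
$$\mathcal R_z(p,q)-\mathcal R_z(p,q')=\frac{K_A(s,t)-K_B(s,t)}{st}.$$
Put $f=\rho_\cdot(p,q)-\rho_\cdot(p,q')$. Under the hypothesis of (i), $f$ has a positive minimum on the compact space $\mathbb T$. Since $d(z)\le|s|+|t|$, condition (8) holds. Tensor products correspond to convolutions, so Theorem 1 and Lemma 1 prove the first assertion. The converse holds because each $\rho_z$ satisfies (A1) and (A2).

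For (ii), the block in (11) has the difference function $jf+e_*$. If $f\ge0$, this function is strictly positive and (i) applies. Conversely, (11) gives $jf+e_*\ge0$ for every $j$, and hence $f\ge0$. □

**Remark 2** (Guessing). A guesser who trusts $q$ tries the outcomes in decreasing order of $q$, breaking ties at random. The chance that outcome $i$ is among the first $j$ guesses is a non-decreasing function of $q_i$, and the same function applies to $q'$. Thus $q'\succeq_pq$ implies that $q'$ succeeds within $j$ guesses at least as often as $q$, for every $j$. This holds for the source $p$ and for every source that is a non-decreasing function of $p$. Conversely, sources uniform on the sets $\{i:p_i>a\}$ recover (7). Theorem 2 therefore describes when one model is a uniformly better guide than its rearrangement for guessing long blocks.

**Example 1.** Take $p\propto(2,2,2,1,1,1)$, $q\propto(4,4,1,8,2,2)$ and $q'\propto(8,2,2,4,4,1)$. Among the three most likely outcomes, $q$ gives weight above $2$ to two and $q'$ to only one. So (7) fails for single letters. On the other hand,
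$$K_A-K_B=\log\cosh\frac{s\log2+\tau(t)}2-\log\cosh\frac{s\log2-\tau(t)}2,\qquad\tau(t)=\log\frac{8^t+2\cdot2^t}{2\cdot4^t+1}.$$
The numerator in $\tau$ exceeds the denominator by $(2^t-1)(4^t-2^t+1)$. It follows that $\tau(t)/t$ is positive, with positive finite limits at $0$ and $\pm\infty$. By (6) and the positivity of $e_*$, condition (8) holds. So $q'$ dominates $q$ on all sufficiently long blocks.

## 4. The Characterization of Additive Divergences

We now state the main result.

**Theorem 3.** *Let $D$ be a divergence in the sense of Definition 1.*

(i) *$D$ satisfies (A1) and (A2) if and only if there is a finite non-negative Borel measure $\pi$ on $\mathbb T$ such that, for all pairs,*
$$D(p,q)=\int_{\mathbb T}\rho_z(p,q)\,d\pi(z). \tag{12}$$

(ii) *$D$ satisfies (A1), (A2) and (A3) if and only if there is a non-negative Borel measure $m$ on $\mathbb R^2$ such that, for all pairs,*
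$$D(p,q)=\int_{\mathbb R^2}\mathcal R_{\alpha,\beta}(p,q)\,dm(\alpha,\beta),\qquad\int_{\mathbb R^2}\frac{dm}{1+|\alpha|+|\beta|}<\infty. \tag{13}$$
*The measure $m$ is unique.*

The proof uses two auxiliary results.

**Lemma 2.** *Let $S$ be a compact metric space, let $f_0\in C(S)$ be strictly positive, and let $W$ be an additive subgroup of $C(S)$. Suppose that $\Lambda:W\to\mathbb R$ is additive and $|\Lambda(f)|\le c\,\|f/f_0\|_\infty$. Then there is a signed Borel measure $\nu$ with $\Lambda(f)=\int f\,d\nu$ on $W$ and $\int f_0\,d|\nu|\le c$.*

**Proof.** Extend $\Lambda$ to the rational span of $W$ by homogeneity, and to its closure by continuity. The closure is a real subspace, and the bound is preserved. Now apply the Hahn–Banach and Riesz theorems. □

**Lemma 3** (Aubrun and Nechita [19, Proposition 2.5]). *Let $U$ and $V$ be finitely supported real random variables. Suppose that $r^{-1}\log Ee^{rU}<r^{-1}\log Ee^{rV}$ for all $r\in[-\infty,\infty]$, with the limiting interpretations at $0$ and $\pm\infty$. Then, for all large $N$, the sum of $N$ independent copies of $U$ is stochastically dominated by the corresponding sum for $V$.*

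**Proof of Theorem 3, Part (i).** Sufficiency follows from Proposition 2. For necessity, assume (A1) and (A2).

*Step 1: The effect of rearranging the model.* Let $W$ be the set of functions
$$f=\rho_\cdot(p,q)-\rho_\cdot(p,q'),\qquad q'\text{ a rearrangement of }q .$$
Taking tensor products and interchanging $q$ with $q'$ shows that $W$ is an additive subgroup of $C(\mathbb T)$. It contains $e_*$.

If $f\ge0$, then (11), (A1) and (A2) give
$$jD(p,q')\le jD(p,q)+D(v_1,v_{-1})\qquad\text{for every }j.$$
Hence $D(p,q')\le D(p,q)$. In particular, $f=0$ implies $D(p,q')=D(p,q)$. So $\Lambda(f)=D(p,q)-D(p,q')$ is well defined on $W$, additive, and non-negative on non-negative functions.

If $\|f/e_*\|_\infty<i/j$ for positive integers $i,j$, then $ie_*\pm jf\ge0$. It follows that $|\Lambda(f)|\le\Lambda(e_*)\|f/e_*\|_\infty$. Lemma 2 gives a representing measure $\pi_0$ with
$$\int e_*\,d|\pi_0|\le\Lambda(e_*)=\int e_*\,d\pi_0 .$$
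Thus $\pi_0$ is finite and non-negative.

*Step 2: The remainder is a difference of entropies.* Put
$$\Delta(p,q)=D(p,q)-\int\rho_z(p,q)\,d\pi_0 .$$
This functional is additive, invariant under relabeling and zero when $p=q$. By Step 1, it is unchanged when $q$ alone is rearranged. Since $q\otimes u$ is a rearrangement of $u\otimes q$,
$$\Delta(p,q)+\Delta(q,u)=\Delta(p\otimes q,q\otimes u)=\Delta(p\otimes q,u\otimes q)=\Delta(p,u).$$
Hence $\Delta(p,q)=H(p)-H(q)$, where $H(p)=\Delta(p,u)$ is additive and symmetric.

Let $a=\pi_0(\mathbb E_+)$ and $b=\pi_0(\mathbb E_-)$. Let $\pi_1$ be the restriction of $\pi_0$ to the complement of these two edges. For $x=\log p$, define
$$G(x)=-H(p)+\int_{\mathbb E_+}M_\alpha(x)\,d\pi_0-\int_{\mathbb E_-}M_\alpha(x)\,d\pi_0 .$$
Extend $G$ to all real vectors by $G(x+c\mathbf 1)=G(x)+(a-b)c$. Then $G$ is symmetric and $G(x\oplus\tilde x)=G(x)+G(\tilde x)$, where $x\oplus\tilde x=(x_i+\tilde x_j)_{i,j}$.

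For real vectors $x,y$ of the same length, let $D(x,y)$ and $\rho_z(x,y)$ denote the values at their normalized exponentials. By (5),
$$D(x,y)=\int\rho_z(x,y)\,d\pi_1+a\max(x-y)-b\min(x-y)-G(x)+G(y). \tag{14}$$
This holds for all $x,y$, because both sides are unchanged when a constant is added to either vector.

*Step 3: Consequences of non-negativity.* We show that
$$G(x)-G(y)\le a\max(x-y)-b\min(x-y). \tag{15}$$
Since $D\ge0$, formulas (14) and (4), applied in both orders, show that $G$ is locally Lipschitz on each $\mathbb R^n$.

Let $w\in\mathbb R^n$ have distinct coordinates, and let $\zeta\in\mathbb R^n$. For every $z\notin\mathbb E_+\cup\mathbb E_-$,
$$\rho_z(w+\tau\zeta,w)/\tau\to0\qquad\text{as }\tau\downarrow0 .$$
For finite $z$ this follows from (3). For boundary points, statement 2 of Proposition 2 shows that the numerator is zero for small $\tau$. By (4) and dominated convergence, (14) now yields
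$$\limsup_{\tau\downarrow0}\frac{G(w+\tau\zeta)-G(w)}{\tau}\le a\max\zeta-b\min\zeta .$$
If $y$ has distinct coordinates, so do all but finitely many points of the segment from $y$ to $x$. Integrating along the segment proves (15) for such $y$. Continuity gives it for all $y$.

*Step 4: Representation of $G$.* Let $x,y\in\mathbb R^n$ and $\eta>\sup_r|M_r(x)-M_r(y)|$. Apply Lemma 3 to the empirical laws of $x$ and $y+\eta\mathbf 1$, and to those of $y$ and $x+\eta\mathbf 1$. For large $N$, the increasing rearrangements of $x^{\oplus N}$ and $y^{\oplus N}$ then differ by at most $N\eta$ in every coordinate. Symmetry, additivity and (15) give $N|G(x)-G(y)|\le(a+b)N\eta$. Therefore
$$|G(x)-G(y)|\le(a+b)\sup_r|M_r(x)-M_r(y)| .$$

The functions $r\mapsto M_r(x)-M_r(y)$ form an additive subgroup of $C[-\infty,\infty]$. The last bound shows that $G(x)-G(y)$ is a well-defined additive functional on this subgroup. By Lemma 2 with $f_0=1$,
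$$G(x)-G(y)=\int\big(M_r(x)-M_r(y)\big)\,d\nu(r)$$
for a signed measure $\nu$ of total variation at most $a+b$. Taking $x=y+\mathbf 1$ shows that $\nu$ has total mass $a-b$.

The positive and negative parts of $\nu$ thus have masses $a-c$ and $b-c$ for some $c\ge0$. Add a point mass of size $c$ at $r=1$ to both. We obtain $\nu=\nu_+-\nu_-$ with non-negative measures of masses $a$ and $b$. Place $\nu_\pm$ on $\mathbb E_\pm$ and put $\pi=\pi_1+\nu_++\nu_-$. By (5), equation (14) becomes (12). □

**Proof of Theorem 3, Part (ii).** If (12) holds, statement 3 of Proposition 2 gives
$$D(v_\varepsilon,v_{-\varepsilon})\ge2\varepsilon\,\pi(\partial\mathbb T).$$
So (A3) forces $\pi(\partial\mathbb T)=0$, and (13) holds with $dm=(1+d(z))\,d\pi$. Conversely, (13) implies (A1) and (A2) by Part (i). It implies (A3) by (3), (4) and dominated convergence.

For uniqueness, let $m_0$ be the difference of two representing measures, written in the coordinates $(s,t)$. Then $\int(1+d)^{-1}\,d|m_0|<\infty$. Fix real numbers $a,b$. Consider a pair for which $(x_i,y_i)$, up to normalizing constants, equals $(0,0)$ at $n_0$ outcomes and $(a,b)$ at $n_1$ outcomes. Put $w=\log(n_1/n_0)$ and $\psi(w)=\log(1+e^w)$. By (2), the combination $\mathcal R_z(p,u)+\mathcal R_z(u,q)-\mathcal R_z(p,q)$ equals
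$$\Gamma_z(w)=\frac{\psi(w+sa+tb)-\psi(w+sa)-\psi(w+tb)+\psi(w)}{st}=\int_0^a\!\!\int_0^b\psi''(w+s\sigma+t\tau)\,d\tau\,d\sigma .$$
Since $0<\psi'<1$ and $0<\psi''\le1/4$, we have $|\Gamma_z(w)|\le C/(1+d(z))$, with $C$ depending only on $a,b$. The identity $\int\Gamma_z(w)\,dm_0=0$ holds when $e^w$ is rational. By dominated convergence it holds for all $w$.

The logistic density $\psi''$ has the Fourier representation $\psi''(w)=\int\varphi(\omega)e^{i\omega w}\,d\omega$, where $\varphi$ is positive, continuous and integrable. Writing $\chi_s(a)=\int_0^ae^{is\sigma}\,d\sigma$, we obtain
$$\Gamma_z(w+1)-\Gamma_z(w)=\int\varphi(\omega)\,e^{i\omega w}(e^{i\omega}-1)\,\chi_{\omega s}(a)\,\chi_{\omega t}(b)\,d\omega .$$
Now $|\chi_{\omega s}(a)\chi_{\omega t}(b)|\le C'(1+|\omega|^{-1})/(1+d(z))$, and $|e^{i\omega}-1|(1+|\omega|^{-1})$ is bounded. So Fubini's theorem applies. The function
$$\omega\mapsto\varphi(\omega)(e^{i\omega}-1)\int\chi_{\omega s}(a)\chi_{\omega t}(b)\,dm_0$$
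is integrable, continuous away from zero, and has zero Fourier transform. Evaluating it at $\omega=1$ gives
$$\int\chi_s(a)\chi_t(b)\,dm_0=0\qquad\text{for all }a,b .$$

Take differences of step $\eta>0$ in both $a$ and $b$, using $\chi_s(a+\eta)-\chi_s(a)=e^{isa}\chi_s(\eta)$. The finite complex measure $\chi_s(\eta)\chi_t(\eta)\,dm_0$ then has zero Fourier transform, so it vanishes. Its density is non-zero for $|s|,|t|<1/\eta$. Letting $\eta\downarrow0$ proves that $m_0=0$. □

**Corollary 1.** *Every non-zero divergence satisfying (A1)–(A3) is continuous and is positive whenever $p\ne q$. The extreme rays of the cone of divergences satisfying (A1)–(A3) are exactly those generated by the $\mathcal R_{\alpha,\beta}$, $(\alpha,\beta)\in\mathbb R^2$, and distinct parameters give distinct rays.*

**Proof.** Continuity and positivity follow from (13), (4) and Proposition 1. By uniqueness, $D\mapsto m$ is an isomorphism of cones. The extreme rays of the cone of measures are generated by point masses. □

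**Remark 3.** Without (A3), the measure in (12) need not be unique. The two divergences in (5) with the same $\alpha$ add up to the Hilbert projective distance $\operatorname{osc}\ell$, whatever the value of $\alpha$.

**Remark 4.** The sorting property cannot be omitted. The variance of $\ell$ under $p$ satisfies (A1) and (A3), but not (A2). To see this, fix $p$ on three outcomes with $p_1>p_2$, fix $q_1/q_2<1$, and let $q_3\to0$. Exchanging $q_1$ and $q_2$ lowers the conditional mean of $\ell$ on $\{1,2\}$ by a fixed amount. Since $\ell_3\to\infty$, the exchange eventually increases the variance.

## 5. Statistical Implications: Choice of the Tuning Parameters

Theorem 3 turns further requirements on a divergence into restrictions on its mixing measure. We consider three such requirements.

### 5.1. Splitting of Outcomes and the Rényi Divergences

We say that $D$ is *splitting invariant* if it does not change when an outcome is divided into finitely many equal parts under both $p$ and $q$. The DPI implies this property, because splitting and merging are both stochastic maps.

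**Corollary 2.** *A divergence satisfies (A1), (A2) and splitting invariance if and only if*
$$D(p,q)=\int_{\mathbb R}\mathcal R_{1,\beta}(p,q)\,dm(\beta)+c_+\max_i\log\frac{p_i}{q_i}+c_-\max_i\log\frac{q_i}{p_i},$$
*where $c_\pm\ge0$, $m\geq0$ and $\int(1+|\beta|)^{-1}dm<\infty$. In particular, every additive divergence satisfying the DPI has this form.*

Here $\mathcal R_{1,\beta}(p,q)$ equals $\mathcal D_\beta(p,q)/\beta$ for $\beta>0$, and $\mathcal D_{1-\beta}(q,p)/(1-\beta)$ for $\beta<1$.

**Proof.** Sufficiency is immediate. For necessity, start from (12). Label the $n$ outcomes so that $\ell_1=\max\ell$ and $\ell_n=\min\ell$. Divide outcome $i$ into $L^i$ equal parts and let $L\to\infty$. The range of $\ell$ is unchanged, while $k$ becomes
$$k(b)=\log\sum_iL^{i(1-\alpha)}p_i^bq_i^{\alpha-b}.$$
If $\alpha=1$, then $\rho_z$ is unchanged. For finite $z$ with $\alpha\ne1$, the weights concentrate on a single original outcome, uniformly for bounded $b$, so $\rho_z\to0$. At boundary points outside $\mathbb E_\pm$, statement 2 of Proposition 2 gives $\rho_z=0$ for large $L$.

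On $\mathbb E_\pm$, the slope $g_3$ tends to $\ell_1$ if $\alpha>1$, and to $\ell_n$ if $\alpha<1$. By (5), $\rho_z$ therefore tends to $0$ or to $\operatorname{osc}\ell$, according to a rule that does not depend on the pair. Dominated convergence gives
$$D=\int_{\{\alpha=1\}}\rho_z\,d\pi+c\operatorname{osc}\ell$$
for a constant $c\ge0$. The two boundary points with $\alpha=1$ contribute $\max\ell$ and $-\min\ell$, which gives the stated form. The last assertion follows from Remark 1. □

### 5.2. Rare Outcomes, Outliers and Empty Cells

In minimum divergence inference, $p$ represents the data and $q$ the model. An outlier is an observed cell with very small model probability. An empty cell is the opposite situation.

**Corollary 3.** *Let $D$ satisfy (A1)–(A3), with mixing measure $m$.*

(i) *The measure $m$ is concentrated on $\{\alpha>0\}$ if and only if, for every pair,*
$$\lim_{\varepsilon\downarrow0}D\big(((1-\varepsilon)p,\varepsilon),((1-\varepsilon)q,\varepsilon)\big)=D(p,q).$$

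(ii) *Suppose that this holds, and let $u$ be uniform on $n\ge2$ outcomes. If $m\{\beta\ge\alpha\}>0$, then $\sup_qD(u,q)=\infty$. If $m\{\beta\le0\}>0$, then $\sup_pD(p,u)=\infty$. When the respective set is $m$-null,*
$$\sup_qD(u,q)=\log n\int\frac{dm}{\alpha(\alpha-\beta)},\qquad\sup_pD(p,u)=\log n\int\frac{dm}{\alpha\beta}.$$

**Proof.** For (i), the additional outcome has log-likelihood ratio zero, so $\operatorname{osc}\ell$ is unchanged and dominated convergence applies. As $\varepsilon\downarrow0$, the integrand tends to $\mathcal R_z(p,q)$ if $\alpha>0$, and to $0$ if $\alpha<0$. This proves the limit when $m$ is concentrated on $\{\alpha>0\}$.

For the converse, take $(p,q)=(v_1,v_{-1})$. At $\alpha=0$, the additional outcome replaces $\beta^{-2}\log\cosh2\beta$ by $\beta^{-2}\log\{(1+2\cosh2\beta)/3\}$. This is strictly smaller, also in the limit $\beta=0$. Thus every point with $\alpha\le0$ contributes a strict loss, and $m\{\alpha\le0\}=0$.

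For (ii), write $\|q\|_r=(\sum_iq_i^r)^{1/r}$. Formula (2) gives
$$\mathcal R_z(u,q)=\frac{\log n}{\alpha t}-\frac{\log\|q\|_t-\log\|q\|_{t+s}}{s},$$
with limiting values at $s=0$ and $t=0$. If $t>0$, the subtracted term is non-negative, because $\|q\|_r$ decreases in $r>0$. It tends to zero along $q\propto(1,\eta,\dots,\eta)$ as $\eta\downarrow0$.

Along the same path, $\mathcal R_z(u,q)\to\infty$ if $t<0$. This also holds for $t=0$, where $\mathcal R_z(u,q)$ is $\alpha^{-2}$ times the KLD from $u$ to the normalization of $q^\alpha$. Fatou's lemma proves the statements about $\sup_qD(u,q)$. The others follow from $\mathcal R_{\alpha,\beta}(p,q)=\mathcal R_{\alpha,\alpha-\beta}(q,p)$. □

Part (i) singles out the half-plane $\alpha>0$ on which the family was defined in [11]. By Part (ii), boundedness against both outliers and empty cells confines the mixing measure to the wedge $0<\beta<\alpha$. This agrees with the binomial simulations of [11], in which the most stable estimators lay inside that wedge and away from its edges.

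## 6. Conclusions

For strictly positive distributions on finite alphabets, we have determined all finite-valued additive divergences that do not increase under sorting exchanges. They are the positive mixtures of the normalized relative $(\alpha,\beta)$-entropies and their limits. Under smoothness at the fair coin, the mixture is unique and the limits are absent. For models that are rearrangements of each other, the same family governs uniform superiority in guessing long blocks, up to the distinction between strict and weak inequalities. The Rényi divergences, which play the corresponding role under data processing, occupy the line $\alpha=1$.

Our results do not cover non-additive divergences, or densities with respect to a general dominating measure. Nor do they say that a single member of the family gives better estimators than a mixture. For smooth additive divergences with the sorting property, they reduce the choice of a divergence to the choice of one measure on the $(\alpha,\beta)$-plane.
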